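# Supervised Kernel Thinning: Short Proofs by Comparison with the Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong, Choi, and Dwivedi showed that kernel regression remains accurate after $n$ labeled points are thinned to $\sqrt n$ with a suitable kernel. Their Nadaraya-Watson (NW) estimator has squared error of order $n^{-\beta/(\beta+d)}\log^2 n$, and their kernel ridge regression (KRR) estimator has a near-parametric rate for finite-rank kernels. We give short proofs of these guarantees by comparing the coreset directly with the population. The NW rate follows from fourth moments of two averages at a single query point. The KRR rate follows from the first-order optimality condition. Neither proof uses a full-data estimator, a covering argument, or localized complexity. The one fact needed about thinning is proved from Hoeffding's lemma.

## 1 Introduction

Kernel thinning (KT) [4, 5] selects a subset of a sample on which kernel averages are nearly unchanged, and Compress++ [8] makes the selection in near-linear time. Gong, Choi, and Dwivedi [6] brought these tools to regression by including the labels in the thinning kernel. They state two main results, one for NW regression [6, Thm. 1] and one for finite-rank KRR [6, Thm. 2].

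Both original proofs pass through the statistical theory of the full sample. The NW proof [6, App. B] bounds the distance between the thinned and full estimators using a uniform thinning guarantee. It then treats the variance and bias of the full estimator, the latter by uniform concentration over balls and annuli. The KRR proof [6, Apps. C, D] transfers a localized Gaussian and Rademacher analysis to the coreset through a multiplicative comparison of norms. We know of no other proofs of these results.

Our ingredients have earlier sources. The thinning lemma follows the self-balancing walk analysis of Alweiss, Liu, and Sawhney [1], its Hilbert space and single-function forms [4, 5], and the summation and symmetrization arguments of [8]. We phrase it in the manner of Carrell et al. [2], who also obtain finite-rank discrepancy bounds and approximate the ratios arising in attention. Coresets for NW regression appear in [9], and the KRR feature map appears in Grünewälder [7]. Our KRR inequality is a perturbation bound of a kind familiar from Tikhonov regularization [3].

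**Our contributions.** We show that most of the machinery connecting thinning to regression can be removed. For NW, the loss is an integral over query points, so pointwise moments suffice. The bias is then a deterministic integral, and one inequality handles small denominators. For KRR, the optimality condition involves only the averages that thinning preserves.

**Scope.** We make explicit three matters on which the original proofs also depend.

1. The NW proof in [6] uses a nonnegative kernel and a lower bound on the mass of small balls, although neither is among its listed assumptions. We assume both. App. D shows that neither can be dropped.
2. The algorithm in [6] refines each split by a greedy step, KT-swap. We prove the NW theorem from scratch without this step. We also prove it for every coreset satisfying the $L^\infty$ guarantee that [6] imports for the refined algorithm. We do not prove that guarantee for the refined algorithm, and the result cited for it [5, Thm. 4] concerns splitting alone. Our finite-rank KRR theorem covers both algorithms unconditionally.
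3. The constants in [6] absorb $Y=\max_i|y_i|$, which grows under Gaussian noise. Our NW bound has the printed rate without this convention. Our KRR bound displays $Y$. If its growth is counted, the bound at coreset size $\sqrt n$ has one more logarithm than the printed one.

## 2 Problem setup

Let $z_i=(x_i,y_i)$, $i\le n$, be i.i.d. with law $\mathbb P$, where $x_i\in\mathcal X\subset\mathbb R^d$ and
$$y_i=f^\star(x_i)+\sigma\xi_i,\qquad \xi_i\sim\mathcal N(0,1)\ \text{independent of }x_i .$$
Write $\mathbb P_n$ for the empirical measure of the sample and $\mathbb Q$ for that of a coreset of $n_{\rm out}$ sample points. We write $\mathbb Qg$ for $\int g\,d\mathbb Q$, and $\|f\|_2^2=\mathbb Pf^2$. Let $\mathbf k$ be a reproducing kernel on $\mathcal X$ with Hilbert space $\mathcal H$, norm $\|\cdot\|_{\mathbf k}$, and sections $\mathbf k_x=\mathbf k(x,\cdot)$.

**NW estimator.** Set $\widehat f(x)=\mathbb Q[y\,\mathbf k_x]/\mathbb Q\mathbf k_x$, with value $0$ when the denominator vanishes.

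**KRR estimator.** For $\lambda>0$, let $\widehat f_\lambda$ minimize $\mathbb Q(f-y)^2+\lambda\|f\|_{\mathbf k}^2$ over $f\in\mathcal H$.

## 3 Thinning for non-parametric regression

### 3.1 Background on kernel thinning

We describe the algorithm of [6, App. A] through a feature map $\Phi$ of the thinning kernel.

**KT-split.** Given a block $z_1,\dots,z_\ell$ and failure parameters $q_i$, start from $\psi_0=0$ and $v_0=0$. For $i=1,\dots,\ell/2$, put $w_i=\Phi(z_{2i-1})-\Phi(z_{2i})$, $b_i=\|w_i\|$, and
$$a_i=\max\Big\{b_i\sqrt{2v_{i-1}\log(2/q_i)},\ b_i^2\Big\},\qquad v_i=v_{i-1}+b_i^2\Big(1+\frac{(b_i^2-2a_i)v_{i-1}}{a_i^2}\Big)_+ .$$
Draw a sign $\eta_i$ whose conditional mean is $-\langle\psi_{i-1},w_i\rangle/a_i$ clipped to $[-1,1]$, and set $\psi_i=\psi_{i-1}+\eta_iw_i$. Discard $z_{2i-1}$ if $\eta_i=1$, and $z_{2i}$ otherwise. If $b_i=0$, use a fair sign and keep $v_i=v_{i-1}$. The final vector $\psi$ is the sum of the discarded features minus the sum of the retained ones.

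**Compress++.** Let $n\ge4$ be a power of four and let $0\le\mathfrak g\le\log_4n$ be an integer. The first stage has rounds $j=\log_4n-\mathfrak g-1,\dots,0$. Round $j$ divides the $2^{\mathfrak g+1+j}\sqrt n$ surviving points into $4^j$ equal blocks and halves each block. The second stage repeatedly halves the whole surviving set until $n_{\rm out}$ points remain.

In the *split version*, each halving is KT-split. In the *refined version*, KT-Compress++, each split is followed by KT-swap, and a fair coin then selects the resulting half or its complement. All we need about KT-swap is that, by construction, it never increases $\|\psi\|$.

For $\delta\in(0,1]$, we require of the parameters only that
$$\sum_{\text{all steps}}q_i\le\frac{3\delta}4,\qquad q_i\ge\frac{\delta}{n^3},\qquad(\log_4n-\mathfrak g)\,n_{\rm out}^2\le4^{\mathfrak g}n. \tag{1}$$
The defaults in [6] satisfy (1). They have $n_{\rm out}=\sqrt n$ and $\mathfrak g=\lceil\log_2\log n+3.1\rceil$, and the two stages spend $\delta/2$ and at most $\delta/4$.

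**Lemma 1 (Thinning error).** *Fix the sample and let*
$$B=\max_i\|\Phi(z_i)\|,\qquad \tau^2=\frac{4B^2\big(1+2\log(2n^3/\delta)\big)}{n_{\rm out}^2}.$$
*There is an event $\mathcal E$ of probability at least $1-3\delta/4$ with the following properties.*

*(a) In the split version, for every vector $u$, the variable $Z=\langle(\mathbb P_n-\mathbb Q)\Phi,u\rangle$ satisfies $\mathbb E[\mathbf 1_{\mathcal E}Z^4]\le(2\tau\|u\|)^4$.*

*(b) In either version, if $\Phi$ takes values in a space of dimension $D$, then $\mathbb E[\mathbf 1_{\mathcal E}\|(\mathbb P_n-\mathbb Q)\Phi\|^2]\le5D\tau^2$.*

See App. A for the proof.

### 3.2 Supervised kernel thinning

The thinning kernels of [6] and their feature maps are
$$\begin{aligned}
\mathbf k_{\rm NW}(z,z')&=\mathbf k(x,x')(1+yy'),&\qquad\Phi_{\rm NW}(x,y)&=(\mathbf k_x,\ y\,\mathbf k_x),\\
\mathbf k_{\rm RR}(z,z')&=\mathbf k(x,x')^2+\mathbf k(x,x')yy',&\qquad\Phi_{\rm RR}(x,y)&=(\mathbf k_x\otimes\mathbf k_x,\ y\,\mathbf k_x).
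\end{aligned}$$
They define the KT-NW and KT-KRR estimators, respectively.

## 4 Main results

### 4.1 KT-NW

**Assumption 1 (Design).** The set $\mathcal X$ lies in a ball of radius $R$, and $x_1$ has density at most $p_{\max}$. For some $c_0>0$, we have $\Pr(\|x_1-x\|\le t)\ge c_0t^d$ for all $x\in\mathcal X$ and $t\in(0,1]$.

**Assumption 2 (Kernel).** The reproducing kernel is $\mathbf k(x,x')=\kappa(\|x-x'\|/h)$, where $\kappa$ is Lipschitz, $0\le\kappa\le1$, $\kappa(0)>0$, and
$$\sup_{j\ge1}\ 2^{j\beta}\int_{2^{j-1}<\|u\|\le2^j}\kappa(\|u\|)\,du<\infty. \tag{2}$$

Condition (2) follows by rescaling the first annulus condition of [6, Assum. 2]. The other decay conditions there are not needed. The small-ball bound is used at the start of [6, App. B], and nonnegativity is used in the bound $|\widehat f|\le Y$ in [6, App. B.1].

**Theorem 1 (KT-NW).** *Suppose Assumptions 1 and 2 hold and $|f^\star(x)-f^\star(x')|\le L\|x-x'\|^\beta$, where $\beta\in(0,1]$. Fix $\delta\in(0,1]$, and take $n_{\rm out}=\sqrt n$ and $h=n^{-1/(2\beta+2d)}$. Let the coreset be either*

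*(i) the output of the split version with kernel $\mathbf k_{\rm NW}$, or*

*(ii) any coreset that satisfies, for a constant $C_1$ and with probability at least $1-3\delta/4$,*
$$\sup_{x\in\mathcal X,\,|t|\le1}\big|(\mathbb P_n-\mathbb Q)\,\mathbf k_{\rm NW}(\cdot,(x,t))\big|\le C_1\frac{\log n}{\sqrt n}. \tag{3}$$

*Then there is a constant $C$ independent of $n$ such that, with probability at least $1-\delta$,*
$$\|\widehat f-f^\star\|_2^2\le C\,n^{-\frac{\beta}{\beta+d}}\log^2n .$$

See App. B for the proof. Condition (3) is the $L^\infty$ guarantee taken as input in [6, Sec. 3.2]. Case (i) makes no use of it.

### 4.2 KT-KRR

**Theorem 2 (KT-KRR for finite-dimensional RKHS).** *Suppose $f^\star\in\mathcal H$, $\dim\mathcal H=m$, and $K=\sup_x\mathbf k(x,x)<\infty$. Let $\mu>0$ be the $m$-th eigenvalue of the kernel operator, so that $\mu\|g\|_{\mathbf k}^2\le\|g\|_2^2$ on $\mathcal H$. Run either version of the algorithm with kernel $\mathbf k_{\rm RR}$. There is a constant $C=C(K,\mu,\sigma,\|f^\star\|_{\mathbf k},\delta)$ such that, with probability at least $1-\delta$,*
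$$\|\widehat f_\lambda-f^\star\|_2^2\le\lambda\,(1+3\|f^\star\|_{\mathbf k})^2\qquad\text{for all }\ \lambda\ge C\Big(\frac1n+\frac{m(1+Y^2)\log n}{n_{\rm out}^2}\Big).$$

See App. C for the proof. For the coreset sizes $n_{\rm out}\ge\sqrt n$ considered in [6], we have $\log n\le2\log n_{\rm out}$. Absorbing $Y$ and $1/\mu$ into the constant, as in [6, App. C], gives their bound
$$\|\widehat f_\lambda-f^\star\|_2^2\le\frac{Cm\log n_{\rm out}}{\min(n,n_{\rm out}^2)}\,(1+\|f^\star\|_{\mathbf k})^2 .$$
Since $Y^2=O(\log n)$ with high probability, there is no need to absorb $Y$ once $n_{\rm out}\ge\sqrt{n\log n}$.

## 5 Conclusions

Both guarantees follow from low moments of $\mathbb Q-\mathbb P$. For NW, the bias, the sampling error, and the thinning error in the numerator are each $O(n^{-1/2}\log n)$, and division by a denominator of order $h^d$ gives the rate. For KRR, a deterministic inequality converts feature discrepancy into prediction error. That inequality also holds in infinite dimensions, although we do not rederive the explicit rates of the extension [6, Thm. 3]. Whether KT-swap preserves single-function guarantees for general kernels is a question we leave open.

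## A Proof of Lem. 1: Thinning error

If $\mathbb E[\mathbf 1_Ae^{tZ}]\le e^{t^2\nu^2/2}$ for all real $t$, then Chernoff's bound and integration of the tail give
$$\Pr(A,\ |Z|>t)\le2e^{-t^2/(2\nu^2)},\qquad\mathbb E[\mathbf 1_AZ^2]\le4\nu^2,\qquad\mathbb E[\mathbf 1_AZ^4]\le16\nu^4. \tag{4}$$

**One split.** Condition on the input block. Steps with $b_i=0$ change neither $\psi$ nor $v$, so we ignore them. Let $A_i$ be the event that no clipping occurs in steps $1,\dots,i$. This event is determined before $\eta_i$ is drawn. We claim that
$$\mathbb E\big[\mathbf 1_{A_i}e^{\langle\psi_i,u\rangle}\big]\le e^{v_i\|u\|^2/2}\qquad\text{for all }u. \tag{5}$$
The case $i=0$ is clear. For the inductive step, put $u'=u-\langle w_i,u\rangle w_i/a_i$. Hoeffding's lemma states that $\mathbb Ee^{t\eta}\le e^{t\mathbb E\eta+t^2/2}$ for any random sign $\eta$. Applying it conditionally to $\eta_i$ gives
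$$\mathbb E\big[\mathbf 1_{A_i}e^{\langle\psi_i,u\rangle}\big]\le e^{\langle w_i,u\rangle^2/2}\,\mathbb E\big[\mathbf 1_{A_{i-1}}e^{\langle\psi_{i-1},u'\rangle}\big].$$
Now (5) follows from the induction hypothesis, because
$$\langle w_i,u\rangle^2+v_{i-1}\|u'\|^2=v_{i-1}\|u\|^2+\langle w_i,u\rangle^2\Big(1+\frac{(b_i^2-2a_i)v_{i-1}}{a_i^2}\Big)\le v_i\|u\|^2 .$$
By (4), (5), and the choice of $a_i$,
$$\Pr(A_{i-1}\setminus A_i)=\Pr\big(A_{i-1},\ |\langle\psi_{i-1},w_i\rangle|>a_i\big)\le q_i .$$

Put $\Lambda=2\log(2n^3/\delta)\ge1$. Since $a_i\ge b_i^2$, we have $v_i-v_{i-1}\le b_i^2(1-v_{i-1}/a_i)_+$. Thus $v$ increases by at most $b_i^2\le4B^2$, and only when $v_{i-1}<a_i$. The latter inequality forces $v_{i-1}<\Lambda b_i^2$. Hence, for every $i$,
$$v_i\le s^2:=4B^2(1+\Lambda)=n_{\rm out}^2\tau^2 .$$

**Proof of (a).** Index the halvings by $c$, round by round. Let $\psi^c$ be the final vector of split $c$, let $\mathcal E_c$ be the event that this split never clips, and let $n_c$ be the total number of survivors at the start of its round. By (1), $\mathcal E=\bigcap_c\mathcal E_c$ has probability at least $1-3\delta/4$. Telescoping over rounds and using (1) again,
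$$(\mathbb P_n-\mathbb Q)\Phi=\sum_c\frac{\psi^c}{n_c},\qquad\sum_c\frac1{n_c^2}\le\frac{\log_4n-\mathfrak g}{4^{\mathfrak g+1}n}+\sum_{j\ge1}\frac1{4^jn_{\rm out}^2}\le\frac{1/4+1/3}{n_{\rm out}^2}. \tag{6}$$
Apply (5) conditionally to each halving, starting with the last. This yields $\mathbb E[\mathbf 1_{\mathcal E}e^{tZ}]\le e^{t^2\tau^2\|u\|^2/2}$, and (4) proves (a).

**Proof of (b).** For the split version, sum the second-moment bound in (4) over an orthonormal basis.

In the refined version, (6) holds with $\psi^c$ replaced by a vector $\widetilde\psi^c$ satisfying $\|\widetilde\psi^c\|\le\|\psi^c\|$. The fair coin is tossed after $\mathcal E_c$ is determined, so the vectors $\mathbf 1_{\mathcal E_c}\widetilde\psi^c$ are martingale differences. Orthogonality, followed by (4) and (5) in each coordinate, gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|(\mathbb P_n-\mathbb Q)\Phi\|^2\big]\le\mathbb E\Big\|\sum_c\frac{\mathbf 1_{\mathcal E_c}\widetilde\psi^c}{n_c}\Big\|^2\le\sum_c\frac{4Ds^2}{n_c^2}\le4D\tau^2 .$$
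The second stage may instead perform all its splits and then a single KT-swap, as in [8]. The norm of its error is then at most that of its unrefined error. By (6), the two stages have second moments at most $D\tau^2$ and $\frac43D\tau^2$ on $\mathcal E$. Their sum therefore has second moment at most $2(1+\frac43)D\tau^2\le5D\tau^2$. ∎

## B Proof of Thm. 1: KT-NW

The constants implicit in $\lesssim$ are independent of $n$ and of the query point. Let $F=\sup_{\mathcal X}|f^\star|<\infty$ and $\rho=h^\beta\log n$. Then $\rho^2$ is the target rate, and
$$h^d\rho=n^{-1/2}\log n .$$
Fix $x\in\mathcal X$ and define $r_x(x',y)=(y-f^\star(x))\,\mathbf k(x,x')$. Whenever $\mathbb Q\mathbf k_x>0$,
$$\widehat f(x)-f^\star(x)=\frac{\mathbb Qr_x}{\mathbb Q\mathbf k_x}. \tag{7}$$

**Step I: Population averages.** Choose $t_0\in(0,1]$ with $\kappa\ge\kappa(0)/2$ on $[0,t_0]$. Assumption 1 at radius $t_0h$ gives a constant $c>0$ such that
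$$\mathbb P\mathbf k_x\ge c\,h^d. \tag{8}$$
The noise is centered, so the Hölder condition gives
$$|\mathbb Pr_x|\le Lp_{\max}h^{d+\beta}\int_{\|u\|\le2R/h}\|u\|^\beta\kappa(\|u\|)\,du\lesssim h^d\rho. \tag{9}$$
Indeed, the domain of integration is covered by the unit ball and $O(\log n)$ dyadic shells, and each contributes $O(1)$ by (2).

**Step II: Fluctuations.** Let $\mathcal E$ be the event of Lemma 1 in case (i), and the event (3) in case (ii). Put
$$\mathcal G=\mathcal E\cap\big\{Y\le F+\sigma\sqrt{2\log(16n/\delta)}\big\}.$$
This event does not depend on $x$, and the Gaussian tail bound gives $\Pr(\mathcal G)\ge1-7\delta/8$. We claim that
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,|(\mathbb Q-\mathbb P)g|^4\big]\lesssim(h^d\rho)^4\qquad\text{for }g\in\{\mathbf k_x,\ y\,\mathbf k_x,\ r_x\}. \tag{10}$$
Since $r_x=y\,\mathbf k_x-f^\star(x)\mathbf k_x$, it suffices to treat the first two functions. Both are bounded in absolute value by $1+|y|$, so independence gives
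$$\mathbb E|(\mathbb P_n-\mathbb P)g|^4\le3n^{-2}\,\mathbb P(g-\mathbb Pg)^4\lesssim n^{-2}.$$

It remains to bound $(\mathbb P_n-\mathbb Q)g$. In case (i), the two functions are $\langle\Phi_{\rm NW},u\rangle$ for $u=(\mathbf k_x,0)$ and $u=(0,\mathbf k_x)$, each of norm at most one. On samples satisfying the bound on $Y$, we have $B^2\le1+Y^2\lesssim\log n$, and so $\tau\lesssim n^{-1/2}\log n$. Lemma 1(a) then gives (10). In case (ii), the expression inside the absolute value in (3) is $(\mathbb P_n-\mathbb Q)\mathbf k_x+t(\mathbb P_n-\mathbb Q)[y\,\mathbf k_x]$. Taking $t=0$ and $t=1$ gives (10).

**Step III: The ratio.** Set
$$U=\frac{2|(\mathbb Q-\mathbb P)\mathbf k_x|}{c\,h^d},\qquad V=\frac{2|\mathbb Qr_x|}{c\,h^d}.$$
If $U\le1$, then (8) gives $\mathbb Q\mathbf k_x\ge ch^d/2$, and (7) gives $|\widehat f(x)-f^\star(x)|\le V$. If $U>1$, we use $|\widehat f(x)|\le Y$, which holds because the weights are nonnegative. In both cases,
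$$(\widehat f(x)-f^\star(x))^2\le V^2+(Y+F)^2\,U^4 .$$
By (9) and (10), $\mathbb E[\mathbf 1_{\mathcal G}V^2]\lesssim\rho^2$ and $\mathbb E[\mathbf 1_{\mathcal G}U^4]\lesssim\rho^4$. Since $\rho^2\log n$ is bounded,
$$\mathbb E\big[\mathbf 1_{\mathcal G}(\widehat f(x)-f^\star(x))^2\big]\lesssim\rho^2+\rho^4\log n\lesssim\rho^2 .$$
Integrating over $x$ gives $\mathbb E[\mathbf 1_{\mathcal G}\|\widehat f-f^\star\|_2^2]\lesssim\rho^2$. Markov's inequality with failure probability $\delta/8$ completes the proof. ∎

## C Proof of Thm. 2: KT-KRR for finite-dimensional RKHS

Let $\varepsilon=\|(\mathbb P-\mathbb Q)\Phi_{\rm RR}\|$. The following lemma is deterministic and does not require finite rank.

**Lemma 2 (Stability of KRR).** *Suppose $f^\star\in\mathcal H$ and $\mu\|g\|_{\mathbf k}^2\le\|g\|_2^2$ on $\mathcal H$, where $\mu\ge0$. If $4\varepsilon^2\le\lambda(\lambda+\mu)$, then $\|\widehat f_\lambda-f^\star\|_2^2\le\lambda(1+3\|f^\star\|_{\mathbf k})^2$.*

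*Proof.* Write $\Delta=\widehat f_\lambda-f^\star$, $M=\|f^\star\|_{\mathbf k}$, and $N^2=\|\Delta\|_2^2+\lambda\|\Delta\|_{\mathbf k}^2$. Optimality of $\widehat f_\lambda$ and centering of the noise give, respectively,
$$\mathbb Q[(\widehat f_\lambda-y)\Delta]=-\lambda\langle\widehat f_\lambda,\Delta\rangle_{\mathbf k},\qquad\mathbb P[(\widehat f_\lambda-y)\Delta]=\|\Delta\|_2^2 .$$
The integrand equals $\langle\Phi_{\rm RR},(\widehat f_\lambda\otimes\Delta,-\Delta)\rangle$, and the second vector has norm at most $(\|\Delta\|_{\mathbf k}+M+1)\|\Delta\|_{\mathbf k}$. Subtracting the two identities therefore yields
$$N^2=(\mathbb P-\mathbb Q)[(\widehat f_\lambda-y)\Delta]-\lambda\langle f^\star,\Delta\rangle_{\mathbf k}\le\varepsilon\|\Delta\|_{\mathbf k}^2+\big(\varepsilon(1+M)+\lambda M\big)\|\Delta\|_{\mathbf k}.$$
Now use $\|\Delta\|_{\mathbf k}\le N/\sqrt{\lambda+\mu}$ and $2\varepsilon\le\sqrt{\lambda(\lambda+\mu)}$. The right side is at most $\frac12N^2+\frac12\sqrt\lambda(1+3M)N$. Hence $\|\Delta\|_2\le N\le\sqrt\lambda(1+3M)$. ∎

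To prove the theorem, let $e_1,\dots,e_m$ be an orthonormal basis of $\mathcal H$. Then $m\mu\le\sum_j\|e_j\|_2^2=\mathbb E\,\mathbf k(x_1,x_1)\le K$. Thus $\Phi_{\rm RR}$ takes values in dimension $D\le m^2+m\le2Km/\mu$. Also $B^2\le K^2+KY^2$, and independence gives
$$\mathbb E\|(\mathbb P-\mathbb P_n)\Phi_{\rm RR}\|^2\le\frac{K^2+K(K\|f^\star\|_{\mathbf k}^2+\sigma^2)}{n}.$$
Apply Markov's inequality to this bound and, conditionally on the sample, to Lemma 1(b), each with failure probability $\delta/8$. With probability at least $1-\delta$,
$$\frac{4\varepsilon^2}{\mu}\le C\Big(\frac1n+\frac{m(1+Y^2)\log n}{n_{\rm out}^2}\Big).$$
Every $\lambda$ in the theorem then satisfies $4\varepsilon^2\le\lambda\mu$, and Lemma 2 applies. ∎

## D The two implicit assumptions cannot be dropped

This appendix is not used in the proofs above. Both examples satisfy the listed assumptions of [6, Thm. 1]. Take the split version with $d=\beta=1$, $f^\star\equiv1$, $\sigma>0$, and $\delta<1/3$.

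**A signed kernel.** Let $\kappa(u)=e^{-u^2/2}\cos u$, so that $\int_{\mathbb R}\kappa>0>\int_{\pi/2}^\infty\kappa$. On $\mathcal X=[-1,1]$, take density $p_-$ to the left of zero and $p_+$ to the right, with $p_-/p_+>0$ small. Then $\mathbb P\mathbf k_x/h$ has a negative limit at $x=-\pi h/2$ and a positive limit at $x=1/2$.

Estimate (10) does not use the sign of $\kappa$. So, with probability at least $1-7\delta/8-o(1)$, the analytic function $x\mapsto\mathbb Q\mathbf k_x$ changes sign in $\mathcal X$. Given the covariates, there are finitely many possible coresets and finitely many zeros of their denominators in $\mathcal X$. At each zero the numerator is a nondegenerate Gaussian, because almost surely no two covariates differ by a multiple of $\pi h$. Hence a sign change almost surely produces a pole, and $\|\widehat f-f^\star\|_2=\infty$.

**A thin support.** Let $\kappa(u)=(1-|u|)_+$ and $\mathcal X=[-2,-1]\cup\bigcup_{j\ge4}\mathcal X_j$. Here $\mathcal X_j$ consists of $\lfloor2^j/j^2\rfloor$ intervals of length $4^{-j}/2$, each at distance more than $2^{-j}$ from the rest of $\mathcal X$. Since $\sum j^{-2}<\infty$, the set can be taken bounded. Give it the uniform law.

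Take $n=16^j$, so that $h=2^{-j}$ and $n_{\rm out}=4^j$. The signs in KT-split have a law invariant under global reversal, so each sample point survives with probability $n_{\rm out}/n$. Each interval of $\mathcal X_j$ therefore contains at most $1/2$ coreset points in expectation. It is empty with probability at least $1/2$, and then $\widehat f=0$ on it. Consequently, with probability at least $1/3$, at least a quarter of these intervals are empty. On that event $\|\widehat f-f^\star\|_2^2\gtrsim h/\log^2n$, which exceeds the target rate $h^2\log^2n$ by an unbounded factor.
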